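# The Price of the Diagonal in Passive-Aggressive Mahalanobis Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what the hard margin Passive-Aggressive Mahalanobis (PAM) classifier loses when its covariance matrix is replaced by a diagonal one. Consider $T$ examples with $n$ features, separable with a fixed margin $\gamma\in(0,1)$. With the full matrix and $n\ge3$, the worst-case number of mistakes is asymptotically $\frac{1-\gamma}{\gamma}\sqrt{\frac{n-1}{2}T\ln T}$, so the error rate always vanishes. With the diagonal matrix there are two sharp thresholds, both independent of the margin. The worst-case error rate vanishes if and only if $n\le4$. A single infinite sequence can force a mistake on all but finitely many rounds if and only if $n\ge7$. For $n\ge4$, the worst-case cumulative squared loss rises from $\Theta(T)$ to $\Theta(T^{n/2})$.

## 1 Introduction

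When one online classifier is kept for each of many users, storing a full covariance matrix per classifier is rarely affordable. The usual remedy is to keep only a diagonal. Nguyen, Chang, and Hui [2011] recommend this remedy for their PAM algorithm, which projects the weight vector onto each violated margin constraint in a Mahalanobis distance learned from the data. Their bounds and experiments, however, use the full matrix. We ask whether PAM still learns separable data without the off-diagonal entries.

The answer depends on the number of features. After an update, the new weights and a separating vector give nearly the same score to the current example. The full covariance update sees only this difference of scores, so it adds a bounded amount to the squared distance between the two vectors. The diagonal update sees each feature separately. Two large contributions that cancel in the score are then both added to the distance. We compute how fast this effect can compound, and show that it overwhelms the classifier from five features on for a given horizon, and from seven features on forever. To make the comparison complete, we also find the worst case of the full algorithm, including its leading constant.

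## 2 Related Work

On separable data, the Perceptron [Novikoff, 1962] and the Passive-Aggressive (PA) algorithm [Crammer *et al.*, 2006] make at most $1/\gamma^2$ mistakes. The Second-order Perceptron [Cesa-Bianchi *et al.*, 2005] also has a finite mistake bound. We borrow the distance potential from the PA analysis and the log-determinant argument from the second-order analysis. For PAM, Nguyen *et al.* [2011] state a loss bound without proof. It grows linearly with the number of updates, so it does not decide whether the error rate vanishes.

Diagonal approximations were used for Confidence-Weighted (CW) learning [Dredze *et al.*, 2008] and compared with richer ones by Ma *et al.* [2010]. The closest mistake bounds are those of Orabona *et al.* [2015] for full and diagonal forms of Adaptive Regularization of Weights (AROW). They involve the number of updates made on correctly classified examples. Theorem 4 shows that this number cannot control the mistakes of diagonal PAM.

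General convergence theorems for projections in a changing metric assume small fluctuations [Yukawa and Yamada, 2009] or bounded metrics with summable growth [Combettes and Vũ, 2013]. It is known that a changing metric can otherwise cause failure, for example in proportionate adaptive filters [Rupp, 2015] and in mirror descent on unbounded domains [Orabona and Pál, 2018]. The diagonal matrix studied here also appears as a preconditioner for Polyak-type steps [Abdukhakimov *et al.*, 2023]. To our knowledge, the exact rates and dimension thresholds below are new.

## 3 Full and Diagonal PAM

### 3.1 Online Learning

For an example $\mathbf x_t\in\mathbb R^n$ with label $y_t\in\{-1,+1\}$, write $\mathbf z_t=y_t\mathbf x_t$. Fix $\gamma\in(0,1)$ and let $K=1/\gamma$. A sequence is *$\gamma$-separable* if there is a vector $\mathbf u$ with

$$\|\mathbf u\|\le K,\qquad \|\mathbf z_t\|\le1,\qquad \mathbf u\cdot\mathbf z_t\ge1\quad\text{for all }t.$$

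Round $t$ is a *mistake* if $\mathbf w_t\cdot\mathbf z_t\le0$. The mistakes counted in our lower bounds are strict, so tie-breaking is immaterial. We write $\|\mathbf x\|_A^2=\mathbf x^\top A\mathbf x$. Asymptotic notation treats $n$ and $\gamma$ as fixed.

### 3.2 Covariance Matrix Updates

Algorithm 1 gives both versions in terms of the inverse covariance $A_t=\Sigma_t^{-1}$. As in CW learning, the diagonal version keeps the diagonal of this inverse.

---

**Algorithm 1** Hard margin PAM

Initialize $\mathbf w_1=\mathbf 0$ and $A_0=I$. For $t=1,2,\dots$:

1. Suffer the loss $\ell_t=\max\{0,1-\mathbf w_t\cdot\mathbf z_t\}$. If $\ell_t=0$, keep the weights and matrix, and go to the next round.
2. Set $v_t=\mathbf z_t^\top A_{t-1}^{-1}\mathbf z_t$ and $\tau_t=\ell_t/v_t$.
3. Set $\mathbf w_{t+1}=\mathbf w_t+\tau_tA_{t-1}^{-1}\mathbf z_t$.
4. Set $A_t=A_{t-1}+H_t$, where $H_t=\mathbf z_t\mathbf z_t^\top$ (full) or $H_t=\operatorname{diag}(z_{t,1}^2,\dots,z_{t,n}^2)$ (diagonal).

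---

Rounds with zero loss can be deleted, so in all upper bounds we assume that every round is an update. Let $V_t=v_1+\dots+v_t$. The following estimate is standard.

**Lemma 1** *For either version, started from any $A_0\succeq I$ (diagonal in the diagonal version),*

$$\ln\frac{\det A_t}{\det A_0}\le V_t\le n+\ln\frac{\det A_t}{\det A_0}.$$

*In particular, $V_t=O(\ln t)$ in Algorithm 1.*

*Proof.* By concavity, $\ln\det A_t-\ln\det A_{t-1}$ lies between $\operatorname{tr}(A_t^{-1}H_t)$ and $\operatorname{tr}(A_{t-1}^{-1}H_t)=v_t$. Since $0\preceq H_t\preceq I$, these differ by at most $\operatorname{tr}A_{t-1}^{-1}-\operatorname{tr}A_t^{-1}$. Sum over $t$. ∎

Define

$$s_t=\mathbf u\cdot\mathbf z_t-1\in[0,K-1],\qquad D_t=\|\mathbf w_{t+1}-\mathbf u\|_{A_t}^2,\qquad \tilde D_t=\|\mathbf w_{t+1}-\mathbf u\|_{A_{t-1}}^2.$$

Expanding the weight update gives, for both versions,

$$(\mathbf w_{t+1}-\mathbf u)\cdot\mathbf z_t=-s_t,\qquad \tilde D_t=D_{t-1}-\tau_t(\ell_t+2s_t).\tag{1}$$

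Every mistake has $\tau_tv_t\ge1$. By Cauchy–Schwarz, any set $\mathcal M$ of mistake rounds therefore satisfies

$$|\mathcal M|^2\le\Big(\sum_{t\in\mathcal M}\tau_t\Big)\Big(\sum_{t\in\mathcal M}v_t\Big).\tag{2}$$

### 3.3 Error Bounds

Let $M(T)$ and $\mathcal L(T)$ be the suprema of the number of mistakes and of $\sum_t\ell_t^2$ over all $\gamma$-separable sequences of length $T$ in $\mathbb R^n$. Each theorem holds for every $\gamma\in(0,1)$.

**Theorem 1 (Full PAM Mistake Bound)** *For $n\ge3$,*

$$M_{\rm full}(T)=(1+o(1))\,\frac{1-\gamma}{\gamma}\sqrt{\frac{n-1}{2}\,T\ln T}.$$

**Theorem 2 (Loss Bounds)** *For $n\ge4$, $\mathcal L_{\rm full}(T)=\Theta(T)$ and $\mathcal L_{\rm diag}(T)=\Theta(T^{n/2})$.*

**Theorem 3 (Finite Horizon Threshold)**

$$M_{\rm diag}(T)=\begin{cases}O(T^{(n+3)/8}\ln T)=o(T)&n\le4,\\ \Theta(T)&n=5,\\ T-O(T^{6/(n+1)})&n\ge6.\end{cases}$$

**Theorem 4 (Infinite Horizon Threshold)** *If $n\le6$, the cumulative error rate of diagonal PAM has limit inferior zero on every infinite $\gamma$-separable sequence. If $n\ge7$, there is an infinite $\gamma$-separable sequence on which diagonal PAM errs in all but finitely many rounds.*

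For comparison, PA makes at most one mistake when $\gamma>1/\sqrt2$.

The proofs explain the two thresholds. A constant error rate requires $D_t$ to reach order $T^3$. The diagonal update can produce order $T^{(n+1)/2}$ at a chosen horizon, but only $O(T^{n/2})$ while errors persist. The critical case $n=6$ of Theorem 4 needs a further argument. We prove the upper bounds next and the lower bounds in Section 4.

### 3.4 Full PAM Error Analysis

By (1), the full update gives $D_t=\tilde D_t+s_t^2$. Hence

$$\sum_{t\le T}\tau_t\ell_t\le K^2+(K-1)^2T.\tag{3}$$

Since $v_t\le1$, this proves $\mathcal L_{\rm full}(T)=O(T)$. With (2) and Lemma 1, it also bounds the number of mistakes by $M=O(\sqrt{T\ln T})$.

To obtain the constant, let $T_0=\lceil T/\ln T\rceil$. By the bound just proved, the first $T_0$ rounds contain $O(\sqrt T)$ mistakes. Since $\mathbf u^\top A_{T_0}\mathbf u\ge T_0$, in an eigenbasis we have $A_{T_0}\succeq\operatorname{diag}(\lambda,1,\dots,1)$ with $\lambda\ge\gamma^2T_0$.

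Let $\mathcal M$ be the set of later mistakes. Restarting from this smaller matrix and adding only the $\mathbf z_t\mathbf z_t^\top$ with $t\in\mathcal M$ can only increase their $v_t$. Lemma 1 and Hadamard's inequality give

$$\sum_{t\in\mathcal M}v_t\le n+\ln(1+M/\lambda)+(n-1)\ln(1+M)\le\Big(\frac{n-1}2+o(1)\Big)\ln T.$$

Together with (2) and (3), this proves the upper bound of Theorem 1. ∎

### 3.5 Diagonal PAM Error Analysis

Write $A_t=\operatorname{diag}(a_{t,i})$ and $p_i=z_{t,i}(w_{t+1,i}-u_i)$, so that $D_t=\tilde D_t+\sum_ip_i^2$. Let $P_+$ and $P_-$ be the sums of the positive and negative parts of the $p_i$. By (1), $P_--P_+=s_t$. Therefore

$$\sum_ip_i^2\le P_+^2+P_-^2=\frac{(\sum_i|p_i|)^2+s_t^2}{2}\le\frac{v_t\tilde D_t+s_t^2}{2},\tag{4}$$

where the last step is Cauchy–Schwarz. Let $\delta_t\ge0$ be the difference between the two ends of (4), and put $F_t=e^{-V_t/2}D_t$. From (1) and $1+v_t/2\le e^{v_t/2}$,

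$$F_t+e^{-V_{t-1}/2}\frac{\ell_t^2}{v_t}+e^{-V_t/2}\delta_t\le F_{t-1}+\frac12e^{-V_t/2}s_t^2.\tag{5}$$

Since $\|\mathbf z_t\|\ge\gamma$, we have $e^{V_t}\ge\det A_t\ge\gamma^2t$. The last terms of (5) thus sum to $O(\sqrt T)$, and

$$D_T=O(\sqrt T\,e^{V_T/2})=O(T^{(n+1)/2}),\qquad\sum_{t\le T}e^{-V_{t-1}/2}\frac{\ell_t^2}{v_t}=O(\sqrt T).\tag{6}$$

Now $v_t\le1/\min_ia_{t-1,i}$ and $1\le a_{t-1,i}\le T$, so Lemma 1 gives $v_te^{V_{t-1}/2}=O(T^{(n-1)/2})$. This proves $\mathcal L_{\rm diag}(T)=O(T^{n/2})$.

To count mistakes we bound the total step size.

**Lemma 2** *For any vector $\mathbf w^*$, let $R_t=\|\mathbf w_{t+1}-\mathbf w^*\|_{A_t}$. For $t_0<t_1$,*

$$\sum_{t_0<t\le t_1}\tau_t\le K\sqrt{1+t_1}\,\Big(R_{t_0}+R_{t_1}+\sum_{t_0<t\le t_1}v_tR_t\Big).$$

*Proof.* Put $G_t=\mathbf u^\top A_t(\mathbf w_{t+1}-\mathbf w^*)$. Then $|G_t|\le\|\mathbf u\|_{A_t}R_t$ and

$$G_t-G_{t-1}=\tau_t\,\mathbf u\cdot\mathbf z_t+\mathbf u^\top H_t(\mathbf w_{t+1}-\mathbf w^*).$$

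The first term is at least $\tau_t$. Since $0\preceq H_t\preceq v_tA_t$, the second is at most $v_t\|\mathbf u\|_{A_t}R_t$ in absolute value. Sum over $t$ and use $\|\mathbf u\|_{A_t}\le K\sqrt{1+t_1}$. ∎

Take $\mathbf w^*=\mathbf u$ and apply (2). The number $M$ of mistakes in $(t_0,t_1]$ satisfies

$$M^2\le K\sqrt{1+t_1}\,(2+V_{t_1}-V_{t_0})^2\max_{t_0\le t\le t_1}\sqrt{D_t}.\tag{7}$$

By (6), $M=O(T^{(n+3)/8}\ln T)$ on $(0,T]$. This is the first case of Theorem 3.

### 3.6 The Critical Dimension

We prove the first part of Theorem 4. Adding features that are always zero changes nothing, so take $n=6$. Suppose that the cumulative error rate is eventually at least $\mu>0$. Deleting rounds with zero loss preserves this. With $b=\lceil2/\mu\rceil$, every window $(T,bT]$ with $T$ large then contains at least $T$ mistakes.

**The growth must be maximal.** By (7),

$$\max_{T\le t\le bT}D_t=\Omega\big(T^3/(2+V_{bT}-V_T)^4\big).\tag{8}$$

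With (6), this gives $e^{V_{bT}/2}=\Omega(T^{5/2}/\ln^4T)$ for all large $T$. The last terms of (5) are therefore summable. Hence $F_t$ converges to a finite limit $F$, and $\sum_te^{-V_t/2}\delta_t<\infty$.

Since $V_t=O(\ln t)$, there is an infinite sequence of powers $T$ of $b$ along which $V_{bT}-V_T=O(1)$. Let $T\to\infty$ along it. We have $D_t=F_te^{V_t/2}$, while $e^{V_t}$ is within a constant factor of the product of six entries $a_{t,i}=O(T)$. Thus (8) forces $F>0$ and, uniformly in the window,

$$D_t=\Theta(T^3),\qquad a_{t,i}=\Theta(T),\qquad v_t=\Theta(1/T).$$

In particular $\|\mathbf w_t\|=O(T)$ and $\tilde D_t=(1+o(1))D_t$. Lemma 2 gives $\sum\tau_t=O(T^2)$ over the window, so the weights travel a total Euclidean distance $O(T)$.

**Most rounds use two features.** The sum of $\delta_t$ over the window is $o(T^3)$. Hence all but $o(T)$ of its rounds satisfy $\delta_t=o(T^2)$, uniformly. Call these rounds *tight*.

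On a tight round, both inequalities in (4) are equalities up to a factor $1+o(1)$, and $P_\pm=(\frac12+o(1))(v_t\tilde D_t)^{1/2}$. Near equality in the first means that one coordinate carries almost all of $P_+$ and another almost all of $P_-$. Call this pair $\pi_t$. Near equality in the second means that the unit vectors with entries

$$\frac{|z_{t,i}|}{\sqrt{a_{t-1,i}v_t}}\qquad\text{and}\qquad\sqrt{\frac{a_{t-1,i}}{\tilde D_t}}\;|w_{t+1,i}-u_i|$$

differ by $o(1)$. Consequently

$$\frac{z_{t,i}^2}{a_{t-1,i}v_t}=\tfrac12\mathbb 1[i\in\pi_t]+o(1),\qquad\frac{a_{t,i}w_{t+1,i}^2}{D_t}=\tfrac12\mathbb 1[i\in\pi_t]+o(1).\tag{9}$$

So $|w_{t+1,i}|$ is $\Theta(T)$ for $i\in\pi_t$ and $o(T)$ otherwise. Changing the pair, or the sign of one of its weights, between tight rounds costs a distance $\Omega(T)$. This can happen only $O(1)$ times. Hence some interval $[t_0,t_1]$ with tight endpoints contains $\Omega(T)$ mistakes and has the same pair $\pi$ and the same signs on all its tight rounds.

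**The weights cannot move.** For $i\in\pi$ and $t\in[t_0,t_1]$, the first relation in (9) gives

$$\ln\frac{a_{t,i}}{a_{t_0,i}}=\frac{V_t-V_{t_0}}2+o(1),$$

because the other rounds contribute only $o(T)\cdot O(1/T)$. Since $F_t\to F>0$, the same formula holds for $\ln(D_t/D_{t_0})$. The second relation in (9) now gives $\mathbf w_{t+1}=\mathbf w_{t_0+1}+o(T)$ on every tight round of the interval.

Apply Lemma 2 with $\mathbf w^*=\mathbf w_{t_0+1}$. Then $R_t=o(T^{3/2})$ on tight rounds and $R_t=O(T^{3/2})$ on the others, so $\sum_{t_0<t\le t_1}\tau_t=o(T^2)$. By (2), the interval contains only $o(T)$ mistakes, a contradiction. ∎

## 4 Worst-Case Performance

All constructions use $\mathbf u=K\mathbf e_1$. An example is *legal* if $z_1\ge\gamma$ and $\|\mathbf z\|\le1$. We drop time indices, so subscripts now denote coordinates. The algorithms are deterministic, so each sequence can be fixed in advance.

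### 4.1 Mistakes of Full PAM

We prove the lower bound of Theorem 1. Fix $\eta\in(0,1)$, put $g=(1-\gamma)^2$, and let $N\to\infty$. Implied constants may depend on $\eta$. We track

$$U=\|\mathbf u\|_A^2,\qquad\alpha=\mathbf u^\top A(\mathbf u-\mathbf w)/U,\qquad\beta=\|\mathbf u-\mathbf w\|_A^2/U.$$

**Preparation.** Present $c_1\mathbf e_1,\dots,c_N\mathbf e_1$, where $1\ge c_1>\dots>c_N\ge1-1/N$. Each causes an update. Afterwards $\mathbf w=(1+o(1))\mathbf e_1$ and $A=\operatorname{diag}((1+o(1))N,1,\dots,1)$.

Let $\psi=\arccos(1-\gamma)$, fix an integer $k$, and put $\psi_i=i\psi/k$. Present

$$\gamma\mathbf e_1-\gamma N^{-1/2}\cot(\psi_i)\,\mathbf e_2,\qquad i=1,\dots,k.$$

The vector $\boldsymbol\xi=\gamma(K-w_1,\,-w_2/\sqrt N)$ starts at $(1-\gamma,0)+o(1)$. In these coordinates the metric is a multiple of the Euclidean one, up to a factor $1+o(1)$. The $i$th loss is $\xi_1-\xi_2\cot\psi_i$. By induction it is positive, and up to $o(1)$ the update projects $\boldsymbol\xi$ orthogonally onto the line at angle $\psi_i$. Thus $\boldsymbol\xi$ ends at

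$$(1-\gamma)\cos^k(\psi/k)\,(\cos\psi,\sin\psi)+o(1).$$

Letting $k\to\infty$ sufficiently slowly with $N$, we reach a state with

$$U\sim K^2N,\qquad\alpha,\beta=g+o(1),\qquad A\preceq(1+o(1))\operatorname{diag}(N,1,\dots,1).$$

**Forcing mistakes.** Set

$$\ell=1+\frac1N,\qquad\epsilon=\sqrt{\frac{(n-1)\ln N}{2gK^2N}},\qquad m=\Big\lfloor\frac{(1-\eta)\ln N}{2\epsilon}\Big\rfloor.$$

We run one phase of $m$ rounds for each $j=2,\dots,n$. Lengths and angles below refer to the current matrix $A$.

The vector $\mathbf r=\mathbf u-\mathbf w-\alpha\mathbf u$ is orthogonal to $\mathbf u$, and $\|\mathbf r\|_A^2=(\beta-\alpha^2)U$. The unit vector $\mathbf f=\pm A^{-1}\mathbf e_j/\sqrt{(A^{-1})_{jj}}$ is also orthogonal to $\mathbf u$. Choose its sign so that

$$\mathbf f=\sin\phi\,\frac{\mathbf r}{\|\mathbf r\|_A}+\cos\phi\,\mathbf q,\qquad0\le\phi\le\pi/2,$$

with $\mathbf q$ a unit vector orthogonal to $\mathbf u$ and $\mathbf r$. Such a $\mathbf q$ exists even when $\phi=\pi/2$, because $n\ge3$. Present

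$$\mathbf z=A\mathbf p,\qquad\mathbf p=\frac{\mathbf u}{U}+\frac{\ell-\alpha}{\|\mathbf r\|_A^2}\,\mathbf r+\sqrt\epsilon\,\mathbf q.$$

Then $\mathbf u\cdot\mathbf z=1$ and $(\mathbf u-\mathbf w)\cdot\mathbf z=\ell$, so the round is a mistake with loss $\ell$. It increases $U$ by $1$, decreases $\alpha U$ by $\tau$, and decreases $\beta U$ by $\tau\ell$.

As long as $\|\mathbf r\|_A^2=\Theta(N)$, we have $v=\|\mathbf p\|_A^2=\epsilon+O(1/N)$. The step sizes then sum to at most $(1-\eta+o(1))gK^2N$, so

$$\beta=\alpha+o(1),\qquad\eta g-o(1)\le\alpha\le g+o(1).$$

This keeps $\beta-\alpha^2$ above a positive constant depending only on $\eta$ and $g$. By induction, these estimates hold through all phases.

**Legality.** We have $z_1=\gamma$, so it suffices to show that the other coordinates tend to zero. Put $h=(\epsilon N)^{-1/2}$ and note that $\epsilon=o(h)$.

The weight update replaces $\mathbf r$ by $(1+O(h^2))\mathbf r-\tau\sqrt\epsilon\,\mathbf q$. It therefore replaces $\phi$ by $|\phi-\chi|$, where $\chi=\Theta(h)$. In the quotient space $\mathbb R^n/\mathbb R\mathbf u$, $\phi$ is the angle between $\mathbf w$ and the fixed hyperplane $\{x_j=0\}$. The matrix update multiplies squared lengths in this space by factors in $[1,1+v]$, so it changes the angle by $O(\epsilon)=o(h)$. Hence $\phi=O(h)$ after the first $O(1/h)$ rounds of each phase.

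Since $\|\mathbf p/\sqrt\epsilon-\mathbf f\|_A=O(\phi+h)$ and $1/(A^{-1})_{jj}\le A_{jj}$,

$$\mathbf z\mathbf z^\top\preceq\epsilon A_{jj}\,\mathbf e_j\mathbf e_j^\top+O(\epsilon(\phi+h))\,A.$$

A diagonal upper bound on $A$ thus remains valid after the round if we multiply its $j$th entry by $1+\epsilon$ and the whole matrix by $1+O(\epsilon(\phi+h))$. Over all phases, $\sum\epsilon(\phi+h)=O(\epsilon/h+\epsilon mh)=o(1)$. For $i\ge2$ it follows that

$$A_{ii}\le2(1+\epsilon)^m\le2N^{(1-\eta)/2},\qquad z_i^2\le A_{ii}v=o(1).$$

The sequence is legal, has length $N+o(N)$, and forces

$$(n-1)m\sim(1-\eta)(K-1)\sqrt{\tfrac{n-1}2N\ln N}$$

mistakes. Since $\eta$ is arbitrary, Theorem 1 follows. ∎

### 4.2 Amplification by the Diagonal Update

From now on $A=\operatorname{diag}(a_1,\dots,a_n)$. The letters $c,C$ denote positive constants depending only on $\gamma$, and $\Lambda$ is a sufficiently large constant chosen after them. Put $\theta=(1-\gamma)/30$. A coordinate $i\ge2$ is *charged at level $X$* if

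$$w_1\ge1,\qquad\sqrt{a_1}\,w_1\le X,\qquad\sqrt{a_i}\,|w_i|\ge\theta X.$$

This implies $X^2\ge a_1$. Note that $w_1$ never decreases on legal examples.

One update changes $w_m$ by at most $\ell/\sqrt{va_m}$, and $v\ge\gamma^2/a_1$. Hence $L$ rounds with $z_1=\gamma$ and loss $\ell$ change $w_m$ by a total $\Delta w_m$ with

$$\sqrt{a_m}\,|\Delta w_m|\le K\ell L\sqrt{a_1+L},\tag{10}$$

where $a_1$ and $a_m$ are the values before these rounds.

**Lemma 3 (Start)** *For any $i\ge2$ and all large $N$, there are $N+1$ legal examples after which $a_1=\Theta(N)$, all other $a_m\le2$, and $i$ is charged at a level $\Theta(\sqrt N)$.*

*Proof.* Present $c_1\mathbf e_1,\dots,c_N\mathbf e_1$ with $1\ge c_1>\dots>c_N=(1+\gamma)/2$. Let $a=\Theta(N)$ be the resulting $a_1$. Then present $\gamma\mathbf e_1+\gamma a^{-1/2}\mathbf e_i$, which has $\ell=(1-\gamma)/(1+\gamma)$ and $v=2\gamma^2/a$. Afterwards $1\le w_1\le K$ and $w_i=K\ell\sqrt a/2$. So $i$ is charged at level $K\sqrt{2a}$. ∎

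**Lemma 4 (Transfer)** *Let $i$ be charged at level $X$, and let $J$ be a set of at most two coordinates other than $1$ and $i$. Suppose $\Lambda a_m\le a_1$ for $m\in J\cup\{i\}$. There is a legal example with $z_1=\gamma$ that is a mistake, at most doubles each $a_m$, and yields weights $\mathbf w'$ with*

$$cX\le\sqrt{a_1}\,w_1'\le CX,\qquad\sqrt{a_j}\,|w_j'|\ge cX\quad(j\in J).$$

*Here the $a_m$ are the values before the example.*

*Proof.* Put $\zeta=\gamma/\sqrt{a_1}$, $z_1=\gamma$, and $z_i=-4\zeta X/w_i$. For each $j\in J$ with $\sqrt{a_j}|w_j|<X$, put $z_j=\zeta\sqrt{a_j}\operatorname{sign}(w_j)$, taking $\operatorname{sign}(0)=1$. All other coordinates are zero.

Since $|z_m|\le4\zeta\sqrt{a_m}/\theta$, the example is legal and at most doubles each $a_m$ when $\Lambda$ is large. Also $-4\zeta X\le\mathbf w\cdot\mathbf z\le-\zeta X$ and $\zeta X\ge\gamma$. Thus $\ell=\Theta(\zeta X)$ and $v=\Theta(\zeta^2)$. The update increases $\sqrt{a_1}w_1$, and each $\sqrt{a_j}|w_j|$ with $j\in J$ and $z_j\ne0$, by $\tau\zeta=\Theta(X)$. ∎

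The next lemma uses the cancellation that the diagonal matrix cannot see.

**Lemma 5 (Amplification)** *Let $i$ be charged at level $X$, and let $j<k$ be coordinates other than $i$. Put $J=\{j,k\}\setminus\{1\}$. Suppose*

$$Q\ge\Lambda,\qquad\Lambda a_i\le a_1,\qquad\Lambda Qa_m\le a_1\quad(m\in J).$$

*If $j>1$, let $L=\lceil a_1\rceil$. If $j=1$, let $L=\lceil Qa_1\rceil$ and suppose also that $X^2\ge\Lambda a_1$. Then there are $L+1$ legal examples, all with $z_1=\gamma$, such that:*

1. *afterwards every coordinate in $J$ is charged at a level at least $c\sqrt Q\,X$;*
2. *$a_j$ and $a_k$ grow by factors at most $CQ$, and the other entries by factors at most $C$;*
3. *all the examples are mistakes if $X^2\ge\Lambda L^3$.*

*Proof.* Unprimed $a_m$ denote initial values, and primes denote final values. Apply Lemma 4 to $J$. We follow it with $L$ examples of loss

$$\ell=2\min\{1,X/\sqrt{\Lambda L^3}\},$$

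which gives claim 3. The right side of (10) is then at most $CX/\sqrt\Lambda$. So $w_1,w_j,w_k$ remain between $1/2$ and $3/2$ times their values just after the transfer. Each example below is computed from the current weights, and unlisted coordinates are zero.

*Case $j>1$.* Put $P=X\sqrt{Q/L}$ and use

$$z_1=\gamma,\qquad z_j=\frac P{w_j},\qquad z_k=\frac{1-\ell-\gamma w_1-P}{w_k}.$$

The loss is $\ell$. Since $Q\ge\Lambda$, we have $|1-\ell-\gamma w_1|\le CX/\sqrt{a_1}\le P/2$. Hence, for $m\in J$,

$$P/2\le|z_mw_m|\le3P/2,\qquad z_m^2\le CQa_m/L\le C/\Lambda.$$

This gives legality and claim 2. In each round $|z_mw_m'|\ge P/6$, so $a_m'w_m'^2\ge QX^2/36$. Meanwhile $a_1'w_1'^2\le CX^2$. Both coordinates are thus charged at level $\sqrt Q\,X/6$.

*Case $j=1$.* Use $z_1=\gamma$ and $z_k=(1-\ell-\gamma w_1)/w_k$, again with loss $\ell$. The extra hypothesis gives $\gamma w_1\ge2$, so

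$$\gamma w_1/2\le|z_kw_k|\le3\gamma w_1/2,\qquad z_k^2\le Ca_k/a_1.$$

This gives legality and claim 2. In each round $|z_kw_k'|\ge\gamma w_1'/18$, and $\gamma^2L\le a_1'\le2\gamma^2L$. Hence $\sqrt{a_k'}|w_k'|\ge\sqrt{a_1'}w_1'/26$. So $k$ is charged at level $\sqrt{a_1'}w_1'\ge c\sqrt Q\,X$. ∎

**Lemma 6 (Chain)** *Let $n\ge4$ and $2\le d\le n-1$. For all large $N$, there are $O(N)$ legal examples after which some $i\in\{2,\dots,d+1\}$ is charged at a level $\Omega(N^{(d+2)/4})$. Moreover, $a_1=\Theta(N)$, $\Lambda a_m\le a_1$ for $m\ge2$, and $a_m=O(1)$ for $m>d+1$.*

*Proof.* Apply Lemma 3 with $i=4$, and let $\kappa>0$ be a small constant. If $d=2$, apply Lemma 5 once, to $\{2,3\}$ with $Q=\kappa N$.

If $d\ge3$, apply it with $Q=\kappa\sqrt N$ to the $d$ pairs

$$\{2,3\},\ \{3,4\},\ \dots,\ \{d,d+1\},\ \{2,d+1\}.$$

Each pair has a coordinate outside the next pair, which serves as the next $i$. Each coordinate lies in at most two pairs. For $m\ge2$, therefore, $a_m=O(Q)$ on entering a pair and $a_m=O(Q^2)$ throughout, while $a_1=\Theta(N)$. These implied constants do not depend on $\kappa$, so a small $\kappa$ meets all the hypotheses. The final level is $\Omega(\sqrt N\,Q^{d/2})$. ∎

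### 4.3 Cumulative Loss

Apply Lemma 6 with $d=n-2$ to reach a level $X=\Omega(N^{n/4})$. Then apply Lemma 4 with $J=\{n\}$. Since $a_n=O(1)$, we obtain $|w_n|=\Omega(X)$ and $w_1=O(X/\sqrt N)$. The legal example

$$\gamma\mathbf e_1-\sqrt{1-\gamma^2}\,\operatorname{sign}(w_n)\,\mathbf e_n$$

now has squared loss $\Omega(N^{n/2})$. Taking $N$ to be a small multiple of $T$ gives $\mathcal L_{\rm diag}(T)=\Omega(T^{n/2})$.

On the sequence of Lemma 3 with $i=n$, full PAM produces the same weights as diagonal PAM. The example displayed above then has squared loss $\Omega(N)$. This completes the proof of Theorem 2. ∎

### 4.4 Cumulative Error Rate

**Finite horizon.** Let $n\ge5$. Lemma 6 with $d=n-1$ charges a coordinate $i$ at a level $X=\Omega(N^{(n+1)/4})$. For the next $L$ rounds, present

$$\mathbf z=\gamma\mathbf e_1-\frac{1+\gamma w_1}{w_i}\,\mathbf e_i.$$

Each is a mistake with loss $2$. Let $a_1,a_i$ denote the values before these rounds, and suppose $2KL\sqrt{a_1+L}\le\theta X/2$. By (10), we have throughout

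$$|w_i|\ge\frac{\theta X}{2\sqrt{a_i}},\qquad1+\gamma w_1\le\frac{3X}{\sqrt{a_1}}.$$

Thus $z_i^2\le C/\Lambda$ and the examples are legal. The condition permits $L=\Omega(N^{(n+1)/6})$.

For $n=5$, this gives $\Omega(N)$ mistakes in $O(N)$ rounds. For $n\ge6$, take $N$ to be a large multiple of $T^{6/(n+1)}$. Every round after the first $O(N)$, up to time $T$, is then a mistake. This proves Theorem 3. ∎

**Infinite horizon.** It suffices to treat $n=7$. Fix a large constant $q$, and apply Lemma 3 with $i=3$ and $N$ sufficiently large in terms of $q$. Then repeat forever the cycle of applications of Lemma 5 in Table 1.

Table 1: One amplification cycle with seven features.

| Step | Charged coordinate $i$ | Pair $\{j,k\}$ | $Q$ |
|---|---|---|---|
| 1 | 3 | $\{4,5\}$ | $q^7$ |
| 2 | 4 | $\{2,3\}$ | $q^3$ |
| 3 | 2 | $\{6,7\}$ | $q^7$ |
| 4 | 6 | $\{1,2\}$ | $q^4$ |
| 5 | 2 | $\{1,3\}$ | $q^4$ |

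Each step adds $\gamma^2(L+1)$ to $a_1$. One cycle therefore multiplies $a_1$ by a factor between $cq^8$ and $Cq^8$. It multiplies every other $a_m$ by at most $Cq^7$, and $X^2$ by at least $cq^{25}$.

We check the hypotheses of Lemma 5 by induction. For large $q$, the ratio $\max_{m\ge2}a_m/a_1$ decreases from cycle to cycle, and it grows by at most $Cq^7$ within a cycle. A large initial $N$ thus ensures $\Lambda q^7a_m\le a_1$ at every step, for all $m\ge2$. Also $X^2\ge a_1$ at the start of each cycle. The first three steps multiply $X^2/a_1$ by at least $cq^{17}$, and the fourth by at least $c$. Hence $X^2\ge\Lambda a_1$ before steps 4 and 5.

Finally, each cycle multiplies $X^2/a_1^3$ by at least $cq\ge2$. From some cycle on, $X^2\ge\Lambda L^3$ at every step, and every round is a mistake. This proves Theorem 4. ∎

## 5 Conclusion

We showed that the off-diagonal covariance is what keeps hard margin PAM stable on separable data. With it, the error rate always vanishes, and the worst-case number of mistakes is known up to a factor $1+o(1)$ for $n\ge3$. Without it, the loss exponent grows with the dimension, five features permit a constant error rate at any given horizon, and seven permit permanent failure. No margin below one changes these thresholds.

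These are worst-case results for the hard margin update, and they do not predict performance on typical data. We have not determined the exact mistake exponents of diagonal PAM for $2\le n\le4$, or its behavior on independent samples.
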